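\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Limits of Message Coverage with Forward-Only Buffers under Exponential Churn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harwood and Ohrimenko studied a message stream of rate $\alpha$ broadcast to $N$ peers, each of which comes online at rate $\lambda$, goes offline at rate $\mu$, and buffers the $k$ newest messages it has received. Online peers exchange messages instantly, yet the average message is missed by a fixed fraction of the peers. We keep their buffer rule, allow transfers to be postponed, and ask for the least possible \emph{loss}, the mean number of peers that miss a message. We assume independent exponential online and offline periods, unannounced departures, a source that is always online, free coordination and no delivery deadline. Put $\beta=\alpha/(\lambda k)$. As $N\to\infty$, the least loss is $\lfloor(\mu/\lambda)\beta e^{-1/\beta}\rfloor$, up to an absolute constant factor in $\beta$. In particular it is bounded in $N$. It tends to zero up to a message rate of order $\lambda k/\ln(1+\mu/\lambda)$ and no further, and the constant in this rate tends to $1$ as $\mu/\lambda\to\infty$. The lower bounds come from one explicit inequality, valid for every $N$ and every protocol in the model. Two protocols in which some peers deliberately lag give the upper bounds.
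\end{abstract}

\section{Introduction}

A peer that is offline when a message appears can obtain it later only from a node that still has it. In a peer-to-peer (P2P) network with finite buffers, old messages make way for new ones, so a peer that stays away too long misses part of the stream. The number of peers that eventually receive a message is its \emph{coverage}. We call the mean number that do not the \emph{loss}.

Harwood and Ohrimenko~\cite{HO} isolated this effect in their instantaneous message exchange (IME) model, where communication among online peers takes no time. A buffer in that model contains the $k$ newest messages that its owner has received, and all online peers bring their buffers up to date at once. They derived mean field equations for the coverage and concluded that churn and buffer size limit the useful message rate. They left better algorithms to future work.

There is room for such algorithms. Suppose, for example, that the messages are successive versions of a document, and that a peer stores one version and never reverts to an earlier one. A peer that declines an update keeps an old version alive for others who are offline. However, it is now behind, and if it goes offline then other peers must hold back for it in turn. The question is how much can be gained when the peers that provide the storage are also the ones most at risk.

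\subsection{Forward-only buffers}

We call the buffers of~\cite{HO} \emph{forward-only}, and we optimize over all ways of scheduling transfers between them. Churn is exponential and unannounced, as in~\cite{HO}. The source is always online, holds $k$ messages and cannot be slowed down. Control information is free and there is no deadline. Write
\[
\rho=\frac{\mu}{\lambda},\qquad \beta=\frac{\alpha}{\lambda k},\qquad f(\beta)=\rho\,\beta\,e^{-1/\beta},
\]
and let $D_N^*$ be the least loss among $N$ peers. The loss under immediate updating is proportional to $N$. We prove that, for an absolute constant $C$ and all $\lambda,\mu,\alpha,k$,
\[
\lfloor f(\beta/C)\rfloor\le\liminf_{N\to\infty}D_N^*\le\limsup_{N\to\infty}D_N^*\le\lfloor f(C\beta)\rfloor .
\]
The integer part reflects a phase transition. The loss vanishes up to a critical value of $\beta$ of order $1/\ln(1+\rho)$, and this value is asymptotically equal to $1/\ln\rho$ as $\rho\to\infty$. For fixed $\lambda$ and $\mu$ we also show that $D_N^*=\Theta(\min\{N,\alpha/k\})$ whenever $N$ and $\alpha/k$ are both large.

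Churn and buffer size therefore do impose a limit that no number of peers can overcome. The limit applies to the \emph{number} of peers that miss a message, while the \emph{fraction} can be made to vanish. Our lower bound uses the buffer rule and the unpredictability of departures. We make no claim about buffers that can take back old messages or store coded data.

\subsection{Related work}

The closest work is~\cite{HO}, which analyzes one protocol. Lindemann and Waldhorst~\cite{LW} model epidemic dissemination among on/off devices with finite buffers, again for given policies. We know of no earlier bound that covers every way of scheduling forward-only buffers under churn.

Using the recent history of one receiver to serve a later one is the idea of chaining~\cite{SHT} and of cache-and-relay streaming~\cite{CLN}, and both of our protocols borrow it. Baccelli, Chaintreau, Liu and Riabov~\cite{BCLR} showed that reliable overlay multicast with finite buffers and back-pressure can keep a positive throughput as the group grows. Martin~\cite{Martin} treats the related long tandem queues with blocking. These works bound delivery times by a maximum over paths, as in last-passage percolation. We take that method from them, together with the first moment estimate used for branching random walks~\cite{Kingman}. What we add on the constructive side is the optimal dependence on the churn rates, the absence of back-pressure at the source, and the range of rates where loss is unavoidable.

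Several nearby models need memory that grows with the population. Ying, Srikant and Shakkottai~\cite{YSS} prove a logarithmic lower bound on the buffer size for random-pull streaming with synchronized playout. Yang and Shroff~\cite{YS} find a logarithmic scale for the block length of rateless codes on broadcast erasure channels. In our setting the peers need not be synchronized, and $k=1$ already permits a vanishing loss at a constant rate.

Sinha, Paschos, Li and Modiano~\cite{SPLM} study how in-order delivery affects broadcast capacity when the bottleneck is in the links. Haeupler, Kim and M\'edard~\cite{HKM} prove optimality results for network coding with finite buffers. Their buffers hold linear combinations, which the rule considered here excludes.

\subsection{Organization}

Section~\ref{sec:lower} defines the model and derives the lower bound. Section~\ref{sec:protocols} describes and analyzes the two protocols. Each derivation ends with the theorem it proves. Section~\ref{sec:optimal} combines these theorems into the results above, and Section~\ref{sec:conclusion} lists open questions. The Appendix proves an estimate needed for the second protocol. Table~\ref{tab:notation} collects the notation shared by all sections.

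\begin{table}[htbp]
\caption{Notation}\label{tab:notation}
\begin{center}
\begin{tabular}{cl}\hline\hline
$N$ & number of peers, not counting the source\\
$\lambda,\ \mu$ & rates at which a peer comes online and goes offline\\
$p,\ q$ & probabilities of being online and offline, $p=\lambda/(\lambda+\mu)=1-q$\\
$\rho$ & $\mu/\lambda=q/p$\\
$\alpha,\ k$ & message rate and buffer size\\
$\beta$ & normalized message rate $\alpha/(\lambda k)$\\
$f(\beta)$ & $\rho\beta e^{-1/\beta}$\\
$M(t)$ & number of messages generated by time $t$\\
$x_i(t)$ & position of peer $i$, the oldest message that it holds\\
$D,\ D_N^*$ & loss of a protocol, and its infimum over protocols\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\section{IME model and lower bound}\label{sec:lower}

We first state the model and compute the loss under immediate updating. We then bound the loss of an arbitrary protocol.

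\subsection{Model}

The states of the $N$ peers are independent, stationary, right-continuous Markov chains. Each moves from offline to online at rate $\lambda>0$ and back at rate $\mu>0$. The source is always online. It generates messages $1,2,\dots$ according to a Poisson process $M(t)$ of rate $\alpha$, independent of the peers. A \emph{node} is a peer or the source.

Every node holds exactly $k$ messages. Initially these are the dummy messages $1-k,\dots,0$, which count as received. The source always holds the $k$ newest messages. A \emph{transfer} copies a message from an online node to an online peer that does not hold it. The message must be newer than the receiver's oldest message, which is then discarded.

The \emph{position} $x_i(t)$ is the oldest message held by peer $i$ after the transfers at time $t$. It increases with each transfer to $i$, is constant while $i$ is offline, and never exceeds the position $M(t)-k+1$ of the source. Peer $i$ holds every message $y\ge x_i(t)$ that it has received, and it cannot later receive a message $y<x_i(t)$.

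A \emph{protocol} chooses the transfers, and may perform any number of them in sequence at one instant. Its choices at time $t$ depend on the history $\mathcal F_t$ of all states and of the stream, including any private randomness. It does not know future states. If $C_m$ is the number of peers that ever receive message $m$, the loss is
\[
D=\limsup_{n\to\infty}\frac1n\sum_{m=1}^n\big(N-\E C_m\big).
\]
We let $D_N^*$ be the infimum of $D$ over all protocols. A source that is always online can imitate one that is subject to churn, so our lower bounds also apply to the single source of~\cite{HO}.

\subsection{Immediate updating}

If every online peer copies the buffer of the source at once, a peer misses message $m$ exactly when it is offline from the generation of $m$ to that of $m+k$. Hence
\begin{equation}\label{eq:immediate}
D=qN\Big(\frac{\alpha}{\alpha+\lambda}\Big)^k,\qquad\text{and so}\qquad qNe^{-1/\beta}\le D\le qN .
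\end{equation}
This agrees with the mean field coverage found in~\cite{HO} for messages that are generated and displaced while the source is online.

\subsection{Arbitrary protocols}

Fix a protocol, an integer $1\le r\le N$ and a real number $u>0$. Put $\tau=u/\lambda$, and let $S(t)$ be the sum of the $r$ smallest positions. To follow the stream, $S$ must grow at rate $r\alpha$. We show that the rearmost peers meet too few useful partners to sustain this growth without missing messages.

\subsubsection{State of the rearmost peers}

Order the peers by increasing position, breaking ties by a fixed numbering. After them place infinitely many fictitious peers. These have independent states with the same law and take no part in the protocol.

Let $F(t)$ be the number of offline peers among the first $n$ in this order. Churn raises $F$ by one at rate $\mu(n-F)$ and lowers it by one at rate $\lambda F$. These are the rates of the chain $F^\circ$ that counts the offline members of a fixed set of $n$ peers. A transfer can only move an online peer later in the order, so it cannot lower $F$.

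For a nondecreasing function $g$, put $h(s,a)=\E[g(F^\circ(t))\mid F^\circ(s)=a]$. This is nondecreasing in $a$, so $h(s,F(s))$ is a submartingale for $s\le t$. Before any transfer, $F$ has law $\Bin(n,q)$. It follows that $F(t)$ stochastically dominates $\Bin(n,q)$, for all $n$ and $t$.

Let $O_m$ be the number of online peers that precede the $m$-th offline peer at time $t$. We have $O_m\ge a$ exactly when fewer than $m$ of the first $m+a-1$ peers are offline. Therefore
\begin{equation}\label{eq:online}
\E O_m\le\sum_{a\ge1}\Pb[\Bin(m+a-1,q)<m]=\frac{mp}{q},
\end{equation}
the sum being the mean of a negative binomial variable.

\subsubsection{Progress in one stage}

Consider a stage $(t,t+\tau]$, and number the peers by their order at time $t$. A \emph{sleeper} is a peer that is offline throughout $[t,t+\tau]$. Let $Z$ be the event that fewer than $r$ of the $N$ real peers are sleepers. It is independent of the stream and has probability
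\[
\pi=\Pb[\Bin(N,qe^{-u})<r].
\]
Outside $Z$, let $c$ be the position of the $r$-th sleeper. On $Z$, let $c$ be the position of the source at time $t$. In both cases $x_i(t)\le c$ for $i\le r$. We claim that
\begin{equation}\label{eq:cap}
S(t+\tau)\le\sum_{i\le r}\min\{x_i(t+\tau),c\}+r\big(M(t+\tau)-M(t)\big)\mathbf 1_Z .
\end{equation}
Outside $Z$, at least $r$ peers end the stage at positions at most $c$. Each peer $i\le r$ that has passed $c$ can thus be replaced by a different one of them, giving $r$ distinct peers whose positions total at most the sum in~\eqref{eq:cap}. On $Z$, no position exceeds $c+M(t+\tau)-M(t)$. This proves the claim.

For $i\le r$, the messages $y$ with $x_i(t)\le y<\min\{x_i(t+\tau),c\}$ fall into three categories. At most $k$ were held by $i$ at time $t$. Some are received by $i$ during the stage, and we let $X_i$ be their number. The rest are never received by $i$, and we let $X_i'$ be their number. Then~\eqref{eq:cap} gives
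\begin{equation}\label{eq:progress}
\E[S(t+\tau)-S(t)]\le rk+r\alpha\tau\pi+\sum_{i\le r}\E X_i+\sum_{i\le r}\E X_i' .
\end{equation}

\subsubsection{Number of useful meetings}

A \emph{meeting} of peers $i\ne j$ is a maximal subinterval of $[t,t+\tau]$ on which both are online. Let $m_{ij}$ be the number of their meetings.

Suppose that $i$ receives a message $y<c$ during the stage. The source does not hold $y$ at any time in the stage. So either an online peer held $y$ at the start of the current online period of $i$ (or at time $t$, if that is later), or a peer holding $y$ has arrived since then. In both cases $y$ is one of the $k$ messages held by some $j\ne i$ at the start of a meeting with $i$. This peer has $x_j(t)\le y<c$, so fewer than $r$ sleepers precede it. Hence
\[
X_i\le k\sum_{j\ne i}I_{ij}\,m_{ij},
\]
where $I_{ij}$ indicates that fewer than $r$ sleepers other than $i$ precede $j$. Given $\mathcal F_t$, the variables $I_{ij}$ and $m_{ij}$ depend on different peers and are independent. Also $I_{ij}\le I_j$, where $I_j$ indicates that at most $r$ sleepers precede $j$.

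Let $o_j$ indicate that $j$ is online at time $t$. Given $\mathcal F_t$, peer $j$ is online at time $t+s$ with probability at most $p+o_jqe^{-(\lambda+\mu)s}$. The mean number of arrivals of $i$ while $j$ is online is thus at most $pu+pq\,o_j$. With the roles exchanged it is at most $pu+pq$. Including a possible meeting that starts at time $t$,
\begin{equation}\label{eq:meet}
\E[m_{ij}\mid\mathcal F_t]\le p(2u+q)+(1+pq)\,o_j .
\end{equation}

Let the $(r+1)$-th sleeper, real or fictitious, be the $\kappa$-th offline peer at time $t$. Given $\mathcal F_t$, the offline peers are sleepers independently with probability $e^{-u}$. So $\kappa$ is independent of $\mathcal F_t$ and has mean $(r+1)e^u$. Since $\sum_jI_jo_j=O_\kappa$ and $\sum_jI_j=\kappa+O_\kappa$, Eq.~\eqref{eq:online} yields
\[
\E\sum_jI_jo_j\le\frac pq\,\E\kappa,\qquad \E\sum_jI_j\le\frac1q\,\E\kappa .
\]
Combining these with~\eqref{eq:meet}, and using $q+pq\le1$,
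\begin{equation}\label{eq:received}
\E X_i\le k\,\frac pq\,(2u+q+1+pq)\,\E\kappa\le\frac{2k(r+1)(1+u)e^u}{\rho}.
\end{equation}

\subsubsection{Total loss inequality}

Sum~\eqref{eq:progress} over the first $n$ stages, noting that $S(0)\le0$. The variables $X_i'$ count missed peer-message pairs. No pair is counted twice, because it can be counted only in the stage where the peer's position passes the message.

Now take one of the $r$ rearmost peers at time $n\tau$. Of the messages from its position up to $M(n\tau)$, all but at most $(N+1)k$ are held by no node. The peer has not received those messages and never will. This gives at least $rM(n\tau)-S(n\tau)-r(N+1)k$ further missed pairs.

By~\eqref{eq:received}, the mean number of missed pairs among the first $M(n\tau)$ messages is therefore at least
\[
nr\Big(\alpha\tau(1-\pi)-k-\frac{2k(r+1)(1+u)e^u}{\rho}\Big)-r(N+1)k .
\]
Replacing $M(n\tau)$ by $\lceil\alpha n\tau\rceil$ changes this mean by $o(n)$. We divide by $\alpha n\tau=nk\beta u$ and let $n\to\infty$, which proves the following.

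\begin{theorem}\label{thm:lower}
For all $N,k,\alpha,\lambda,\mu$, every integer $1\le r\le N$ and every $u>0$,
\[
D_N^*\ge r\left(1-\Pb[\Bin(N,qe^{-u})<r]-\frac{1+2(r+1)(1+u)e^u/\rho}{\beta u}\right).
\]
\end{theorem}

\section{Protocols with lagging peers}\label{sec:protocols}

In both protocols, designated peers stop at a message and keep it for the others. The first protocol releases them by a clock and applies at every message rate. The second waits for acknowledgements and has vanishing loss at low rates.

\subsection{Blocks and guards}

\emph{Block} $y$ consists of the messages $(y-1)k+1,\dots,yk$. It is completed at time $G_y$, when it is exactly the content of the source's buffer, and we put $G_0=0$. The gaps $G_y-G_{y-1}$ are independent Erlang variables with mean $\Delta=k/\alpha=1/(\lambda\beta)$. Peers copy whole blocks only. A block is \emph{available} at time $t$ if an online node holds it before the transfers at $t$.

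Certain peers are the \emph{guards} of block $y$. A guard is \emph{on duty} from time $G_y$ until it is released. Whenever a peer arrives, a block is completed or a guard is released, the protocol makes a \emph{sweep}. For $y=1,2,\dots$ in turn, if $y$ is available, it is given to every eligible online peer that is not on duty for an older block. In the first protocol a peer is eligible for $y$ if its block is older than $y$. In the second its block must be $y-1$.

A holder of $y$ does not move before step $y+1$ of a sweep, so these transfers are possible. A sweep at any other time would do nothing, so we may think of sweeps as taking place at all times.

We use two simple facts. First, $m$ given peers enter the state where all are offline at the stationary rate $mpq^{m-1}\mu=\lambda mq^m$. For an interval of length $s$ chosen independently of them,
\begin{equation}\label{eq:alloff}
\Pb[\text{at some time in the interval all $m$ are offline}]\le q^m(1+\lambda ms).
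\end{equation}

The second fact is a \emph{relay property}. Suppose that some guards of $y$ are on duty throughout $[G_y,t)$, that at least one of them is online at every time in this interval, and that each obtains $y$ if it is online when $y$ is available. Then $y$ is available throughout $[G_y,t)$. Indeed, the source supplies it at time $G_y$. Almost surely no two state changes coincide, so at each later change one of these guards remains online, and by induction it holds $y$.

\subsection{Timed release}

\subsubsection{Crews and levels}

Define a clock by $K_0=0$ and $K_y=\max\{G_y,K_{y-1}+\Delta/2\}$. Put
\[
b=\lceil2\beta\rceil,\qquad \gamma=\frac b{2\beta}\ge1,\qquad R=1+\Big\lceil\frac\gamma p\Big\rceil\le\frac{3\gamma}p .
\]
Since $q\le e^{-p}$, we have $q^{Rw}\le qe^{-\gamma w}$ for every integer $w\ge1$. Assume $N\ge8bR$. Let $T\ge2$ be the largest even integer with $2T^2bR\le N$, and put $L=Tb$.

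Form $2L$ disjoint \emph{crews}, each with $T$ \emph{levels} of $R$ peers. Any remaining peers have no duties. The guards of block $y$ are the members of crew $y\bmod 2L$, and those in level $z\in\{1,\dots,T\}$ are released at time $K_{y+zb}$. A block thus has many guards while it is young and many peers need it, and only $R$ at the end.

\subsubsection{Availability of a block}

Fix $y>2L$. Call its guards in levels $z\ge T/2$ \emph{senior}. There are $R(T/2+1)\le RT$ of them. They are all on duty throughout $J=[G_y,G_y+L\Delta/4)$, and $\lambda|J|=\gamma T/2$. Say that $y$ is \emph{good} if
\begin{enumerate}
\item $K_{y-L}\le G_y$, so that the crew has finished its previous duty;
\item at every time in $J$ some senior guard is online; and
\item every senior guard is online at some time in $J$.
\end{enumerate}
By the relay property, a good block is available throughout $J$ and every senior guard receives it during $J$. After $J$ it is available whenever a senior guard is online and on duty.

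We have $K_{y-L}=\max_{0\le s\le y-L}(G_{y-L-s}+s\Delta/2)$, and $\E e^{-G_1/\Delta}=(1+1/k)^{-k}\le1/2$. By Markov's inequality, condition 1 fails with probability at most
\[
\sum_{s=0}^{y-L}\Pb[G_y-G_{y-L-s}<s\Delta/2]\le\sum_{s\ge0}e^{s/2}2^{-L-s}\le6\cdot2^{-L}.
\]
Using~\eqref{eq:alloff} for condition 2 and a union bound for condition 3,
\begin{equation}\label{eq:good}
\Pb[y\text{ is not good}]\le6\cdot2^{-L}+qe^{-\gamma T/2}\big(1+R\gamma T^2/2+RT\big).
\end{equation}

\subsubsection{Loss at each peer}

Let $i$ be a peer that is not a senior guard of $y$. If it belongs to a crew, let $z$ be its level and let $y-d$, with $1\le d\le2L$, be the last block before $y$ that it guards. Put
\[
h=\min\{L,\ d+(T-z)b\},
\]
and put $h=L$ if $i$ has no duties. Every duty of $i$ for a block older than $y$ has ended by time $K_{y+L-h}\ge G_y$.

Let $U$ be the first time from $G_y$ onwards at which $i$ is online and free of such duties. Before $U$ it holds a block older than $y$, so it receives $y$ if $y$ is available at $U$. The time $U$ depends only on the stream and on the states of $i$. There are two cases.

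If $U\ge K_{y+L-\lfloor h/2\rfloor}$, then $i$ is offline throughout $[K_{y+L-h},K_{y+L-\lfloor h/2\rfloor})$. This interval has length at least $h\Delta/4$, so the case has probability at most $qe^{-h/(4\beta)}$.

Otherwise the top $w=1+\lfloor h/(2b)\rfloor$ levels, all of them senior, are on duty for $y$ at time $U$. Their states are independent of $U$. They are all offline at $U$ with probability $q^{Rw}\le qe^{-\gamma w}\le qe^{-h/(4\beta)}$. Together the cases give
\begin{equation}\label{eq:onepeer}
\Pb[y\text{ is good and }i\text{ misses }y]\le2qe^{-h/(4\beta)}
\le2q\big(e^{-\gamma T/2}+e^{-d/(4\beta)}e^{-\gamma(T-z)/2}\big),
\end{equation}
where the last term is absent for a peer without duties.

\subsubsection{Total loss with timed release}

At most $R$ peers share a pair $(d,z)$. Put $x=1/(8\beta)$, so that $\gamma\le1+4x$. The last terms of~\eqref{eq:onepeer} sum to at most
\[
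\frac{2qR}{(e^{2x}-1)(1-e^{-1/2})}\le\frac{18\rho(1+4x)}{e^{2x}-1}\le\frac{144\rho\,e^{-x}}{x}=144f(8\beta),
\]
where we used $e^{2x}-1\ge x(1+x/2)e^x$. We add the first terms of~\eqref{eq:onepeer} and $N$ times~\eqref{eq:good}. Since $3+RT+R\gamma T^2/2\le2R\gamma T^2$, this proves the following.

\begin{theorem}\label{thm:timed}
For $N\ge8bR$, with $b,\gamma,R,T$ as above,
\[
D_N^*\le144f(8\beta)+N\big(6\cdot2^{-Tb}+2qR\gamma T^2e^{-\gamma T/2}\big).
\]
For fixed $\alpha,k,\lambda,\mu$ we have $T=\Theta(\sqrt N)$, so $\limsup_{N\to\infty}D_N^*\le144f(8\beta)$.
\end{theorem}

\subsection{Release on acknowledgement}\label{sec:ack}

We now let a few guards of each block wait until every peer has it. A late peer then delays these guards, who may delay others in turn. We show that such chains of delay die out when the message rate is low enough.

The symbols $R$ and $L$ are redefined in this subsection. We take $B,R,\theta,A$ from either row of Table~\ref{tab:param} and assume that
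\begin{equation}\label{eq:condition}
\beta<\frac{\theta B}{\lambda\ln((R+1)A)} .
\end{equation}
With $\Lambda=B\Delta$, there is then an $\varepsilon\in(0,1)$ such that $\ln((R+1)A)\le(1-\varepsilon)\theta\Lambda$. All of these parameters are fixed, and $N$ is large.

\begin{table}[htbp]
\caption{Parameters for release on acknowledgement}\label{tab:param}
\begin{center}
\begin{tabular}{llcccc}\hline\hline
 & range & $B$ & $R$ & $\theta$ & $A$\\\hline
(I) & any $\rho$, any $\delta\in(0,1)$ & $1$ & $\lceil2\rho/\delta\rceil+2$ & $(1-\delta)\lambda$ & $2/\delta$\\
(II) & $\rho<1/4$ & $\lfloor1/(4\rho)\rfloor$ & $1$ & $\lambda/4$ & $5/4$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\subsubsection{Pages, teams and wardens}

\emph{Page} $Y$ consists of the blocks $(Y-1)B+1,\dots,YB$ and is completed at time $\Gamma_Y=G_{YB}$. Put
\[
H=\lceil\sqrt N\rceil,\qquad n=\lceil4H/\varepsilon\rceil,\qquad L=n+3H,\qquad W=\lfloor N/(BL)\rfloor .
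\]
Then $W=\Theta(\sqrt N)$, and we may assume $W>R$ and $H\ge2$.

Divide the peers into \emph{teams} of size $B$, with at most one smaller team. Form $L$ disjoint crews of $W$ full teams, and in each crew name $R$ \emph{warden teams}. Page $Y$ belongs to crew $Y\bmod L$. The $a$-th member of each team in that crew guards the $a$-th block of the page.

A guard outside the warden teams is released at time $\Gamma_{Y+3H}$. A warden is released once that time has come and every peer has received its block. This release takes effect at once, even within a sweep.

The protocol restarts after every $Q$ pages, with $Q$ to be chosen. After the sweep at time $\Gamma_Q$, all duties are cancelled, every peer becomes eligible for the next block, and the numbering begins again. Restart times depend only on the stream, so all runs have the same law. We analyze one run as though it were never interrupted, which changes nothing up to time $\Gamma_Q$.

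\subsubsection{Paths}

Call a team online if all of its members are online. If $\sigma$ is not a warden team of page $Y$, let $\Phi_{\sigma,Y}(t)$ be the first time from $t$ onwards at which $\sigma$ and some warden team of $Y$ are both online. This function is nondecreasing in $t$.

A \emph{path} of length $m$ from page $Y_0$ is a sequence of teams $\sigma_0,\dots,\sigma_{m-1}$ in which $\sigma_s$ is not a warden team of page $Y_0+s$, and $\sigma_{s+1}$ is either $\sigma_s$ or a warden team of page $Y_0+s$. There are at most $N(R+1)^m$ such paths. Started at time $t$, the path ends at time
\[
t'=\Phi_{\sigma_{m-1},Y_0+m-1}\circ\dots\circ\Phi_{\sigma_0,Y_0}(t).
\]
The Appendix shows that, if $m\le n$ and $t$ depends only on the stream, then
\begin{equation}\label{eq:path}
\E e^{\theta(t'-t)}\le(1+2B)^2A^m .
\end{equation}

Say that the run is \emph{good} if the following hold.
\begin{enumerate}
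\item[(G1)] $|\Gamma_{Y'}-\Gamma_Y-(Y'-Y)\Lambda|\le H\Lambda/10$ whenever $0\le Y\le Y'\le Q+4H$ and $Y'-Y\le L$.
\item[(G2)] For each block $y$ of each page $Y\le Q$, some guard of $y$ is online at every time in $[G_y,\Gamma_{Y+3H}]$, and every guard of $y$ is online at some time in $[\Gamma_Y,\Gamma_{Y+H}]$.
\item[(G3)] Every path of length $m\le n$ from a page $Y_0\le Q$, started at $\Gamma_{Y_0+jH}$ with $j\in\{1,3,4\}$, lasts at most $(1-\varepsilon)m\Lambda+H\Lambda/10$.
\end{enumerate}
Each inequality in (G1) fails with probability $e^{-\Omega(H)}$ by Chernoff's bound, since $L=O(H)$. Given a stream satisfying (G1), the first part of (G2) fails for a given block with probability at most $q^W(1+4\lambda WH\Lambda)$, by~\eqref{eq:alloff}. The second part fails for a given guard with probability at most $e^{-0.9\lambda H\Lambda}$. For given $Y_0,m,j$, Eq.~\eqref{eq:path} and Markov's inequality show that (G3) fails with probability at most
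\[
N(1+2B)^2\big((R+1)A\,e^{-(1-\varepsilon)\theta\Lambda}\big)^me^{-\theta H\Lambda/10}\le N(1+2B)^2e^{-\theta H\Lambda/10}.
\]
Hence there is an $\eta>0$, independent of $N$ and $Q$, such that for large $N$
\begin{equation}\label{eq:goodrun}
\Pb[\text{the run is not good}]\le Qe^{-\eta\sqrt N}.
\end{equation}

\subsubsection{Deadline of each team}

For the analysis we assign each team $\sigma$ a time $v(\sigma,Y)$ by which it should have finished with page $Y$. Put $v(\sigma,0)=0$. If $\sigma$ is not a warden team of $Y$, put
\[
v(\sigma,Y)=\Phi_{\sigma,Y}\big(\max\{v(\sigma,Y-1),\Gamma_{Y+jH}\}\big),
\]
where $j=3$ if $\sigma$ is in the crew of $Y$ and $j=1$ otherwise. For a warden team of $Y$, let $v(\sigma,Y)$ be the largest of the values just defined for page $Y$. It is at least $\Gamma_{Y+3H}$, because $W>R$.

We claim that in a good run, for $1\le Y\le Q$,
\begin{align}
v(\sigma,Y)&\le\Gamma_{Y+4H}&&\text{for every team }\sigma,\label{eq:v4}\\
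v(\sigma,Y)&\le\Gamma_{Y+2H}&&\text{if $\sigma$ guards none of the pages }Y-n+1,\dots,Y.\label{eq:v2}
\end{align}
We use induction on $Y$. It suffices to treat a team that is not a warden team of $Y$. Unroll the recursion, following a term that attains each maximum, until a $\Gamma$ term is chosen or $n$ pages have been used. This exhibits $v(\sigma,Y)$ as the end time of a path of length $m\le n$ from page $Y_0=Y-m+1$.

Either the path starts at $\Gamma_{Y_0+jH}$ with $j\in\{1,3\}$, or $m=n$ and it starts at $v(\sigma_0,Y_0-1)\le\Gamma_{Y_0+4H}$. In the latter case put $j=4$. Monotonicity of $\Phi$, (G3) and (G1) give
\[
v(\sigma,Y)\le\Gamma_{Y+jH}+\Lambda+H\Lambda/5-\varepsilon m\Lambda .
\]
For $j\in\{1,3\}$, the right side is at most $\Gamma_{Y+(j+1)H}$ by (G1). For $j=4$ it is at most $\Gamma_{Y+2H}$, by (G1) and $\varepsilon n\ge4H$. This proves~\eqref{eq:v4}. Under the hypothesis of~\eqref{eq:v2}, the path uses only $\sigma$ and $j\ne3$, which proves~\eqref{eq:v2}.

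\subsubsection{Coverage of each page}

We show by induction on $Y\le Q$ that the following hold in a good run.
\begin{enumerate}
\item[(a)] Each block $y$ of page $Y$ is available throughout $[G_y,\Gamma_{Y+3H})$, and all of its guards have received it by time $\Gamma_{Y+H}$.
\item[(b)] By time $v(\sigma,Y)$, every member of $\sigma$ has received pages $1,\dots,Y$ and is free of all duties for them.
\end{enumerate}

For (a), treat the blocks of the page in order. Let a guard of $y$ be online at a time $t\in[G_y,\Gamma_{Y+3H})$. Let $Y'$ be the largest page before $Y$ with $\Gamma_{Y'+2H}\le t$, or $0$ if there is none. Since $t>\Gamma_{Y-1}$, we have $Y'\ge Y-1-2H$. The guard has no duty for the pages $Y-L+1,\dots,Y-1$. So by~\eqref{eq:v2} and (b), at time $t$ it has received all pages up to $Y'$ and has no duty for a block older than $y$.

Every block after page $Y'$ and before $y$ lies in a page $Y''$ with $t<\Gamma_{Y''+3H}$, and is available at $t$ by induction. The guard therefore obtains $y$ if $y$ is available at $t$. The relay property and (G2) now give (a).

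For (b), first let $\sigma$ not be a warden team of $Y$. At time $v(\sigma,Y)$ its members have received page $Y-1$, are free of duties up to page $Y$, and are online together with a warden team of $Y$. By (a), each of these wardens has received its block, and it still holds that block if anyone lacks it. So the members of $\sigma$ complete the page.

Now let $\sigma$ be a warden team of $Y$. At time $v(\sigma,Y)\ge\Gamma_{Y+3H}$, every peer outside the warden teams has received the page. If $B=1$, the wardens have it too by (a), and they are released. If $B>1$, then $\sigma$ is the only warden team, and it is online at that time by the definition of $\Phi$. Everyone has received the first block of the page, so its warden is free and takes the second block if it lacks it. Everyone has then received the second block, so its warden is free, and so on through the page. This proves (b).

\subsubsection{Total loss with release on acknowledgement}

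By (b) and~\eqref{eq:v4}, in a good run every peer receives the first $Q-4H$ pages before the restart. With~\eqref{eq:goodrun} this gives
\[
D\le N\big(4H/Q+Qe^{-\eta\sqrt N}\big).
\]
Choosing $Q=\lceil e^{\eta\sqrt N/2}\rceil$ proves the following.

\begin{theorem}\label{thm:ack}
Fix $\alpha,k,\lambda,\mu$ such that~\eqref{eq:condition} holds for a row of Table~\ref{tab:param}. Then $D_N^*\le e^{-\Omega(\sqrt N)}$ as $N\to\infty$.
\end{theorem}

\section{Optimal loss and message rate}\label{sec:optimal}

We now compare the bounds, all of which refer to the model of Section~\ref{sec:lower}. We consider the rates with vanishing loss, then all rates in a large network, and finally rates that may grow with $N$.

\subsection{Rates with vanishing loss}

For given $\lambda,\mu,k$, let $\beta_c$ be the supremum of the $\beta$ for which $D_N^*\to0$. Write $\ell=\ln(1+\rho)$. Theorem~\ref{thm:lower} with $r=1$ shows that $\liminf_N D_N^*>0$ whenever, for some $u>0$,
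\[
\beta>\varphi(u)=\frac{1+4(1+u)e^u/\rho}{u}.
\]
If $\ell\le2$, then $\rho\ge\ell$ gives $\varphi(1)\le(2+8e)/\ell\le24/\ell$. If $\ell>2$, take $u=\ell/2$. Then $4(1+u)e^u/\rho=2(1+u)/\sinh u\le4$, so $\varphi(u)\le10/\ell$. As $\rho\to\infty$, the choice $u=\ln\rho-2\ln\ln\rho$ gives $\varphi(u)=(1+o(1))/\ell$.

Conversely, let $\beta\le1/(40\ell)$. If $\rho\ge1/4$, use row (I) with $\delta=1/2$. Then
\[
\ln((R+1)A)\le\ln16+\ell\le14\ell<\frac1{2\beta},
\]
which is~\eqref{eq:condition}. If $\rho<1/4$, use row (II). Here $B\ge1/(8\rho)$ and $\ell\ge7\rho/8$, so $B/(4\beta)>1>\ln(5/2)$, which is again~\eqref{eq:condition}. As $\rho\to\infty$, row (I) with $\delta=1/\ln\rho$ makes the right side of~\eqref{eq:condition} equal to $(1-o(1))/\ell$. Theorem~\ref{thm:ack} applies in each case.

\begin{theorem}\label{thm:threshold}
Fix $\alpha,k,\lambda,\mu$ and let $N\to\infty$. If $\beta\ln(1+\rho)\le1/40$, then $D_N^*\to0$. If $\beta\ln(1+\rho)>24$, then $\liminf D_N^*>0$. Moreover $\beta_c\ln(1+\rho)\to1$ as $\rho\to\infty$, uniformly in $k$. In that limit the critical message rate is
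\[
(1+o(1))\,\frac{\lambda k}{\ln(\mu/\lambda)} .
\]
\end{theorem}

By~\eqref{eq:immediate}, immediate updating needs $\beta<1/\ln(qN)$ merely to bring the loss below one peer when $qN>1$.

\subsection{Loss in a large network}

Note that $f(a\beta)\ge af(\beta)$ for $a\ge1$. In Theorem~\ref{thm:lower} take $u=1+4/\beta$. Then $1/(\beta u)\le1/4$ and
\[
\frac{2(r+1)(1+u)e^u}{\rho\beta u}\le\frac{8re^u}{\rho\beta}=\frac{2er}{f(\beta/4)} .
\]
So for every integer $r$ with $1\le r\le\min\{N,f(\beta/4)/22\}$,
\begin{equation}\label{eq:half}
D_N^*\ge r\Big(\frac12-\Pb[\Bin(N,qe^{-1-4/\beta})<r]\Big).
\end{equation}
If $r=2\lfloor f(\beta/176)\rfloor$ is positive, it is admissible for large $N$, and the probability tends to zero. Thus $\liminf_N D_N^*\ge\lfloor f(\beta/176)\rfloor$.

For the upper bound put $\beta'=2304\beta$. If $f(\beta')\ge1$, Theorem~\ref{thm:timed} gives
\[
\limsup_{N\to\infty} D_N^*\le144f(8\beta)\le f(\beta')/2\le\lfloor f(\beta')\rfloor .
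\]
If $f(\beta')<1$, then $w=1/\beta'$ satisfies $\rho<we^w\le e^{2w}-1$. Hence $\beta\ell<1/1152$, and $D_N^*\to0$ by Theorem~\ref{thm:threshold}.

\begin{theorem}\label{thm:main}
For all fixed $\alpha,k,\lambda,\mu$,
\[
\lfloor f(\beta/176)\rfloor\le\liminf_{N\to\infty}D_N^*\le\limsup_{N\to\infty}D_N^*\le\lfloor f(2304\beta)\rfloor .
\]
\end{theorem}

\subsection{Loss in a finite network}

Suppose that $\beta\ge1$ and that $\min\{\rho\beta,qN\}$ exceeds a large absolute constant. All implied constants in this derivation are absolute. We have $f(\beta/4)\ge\rho\beta e^{-4}/4$, so in~\eqref{eq:half} we may take
\[
r=\big\lfloor\min\{\rho\beta e^{-4}/88,\ qNe^{-5}/2\}\big\rfloor\ge1 .
\]
By Chernoff's bound the probability there is at most $\exp(-qNe^{-5}/8)\le1/4$. Hence $D_N^*\ge r/4=\Omega(\min\{\rho\beta,qN\})$.

In Theorem~\ref{thm:timed} we now have $b\le3\beta$, $1\le\gamma\le3/2$, $R\le5/p$ and $N<2(T+2)^2bR\le8T^2bR$. Since $b\,2^{-Tb}\le2^{-T}$, the theorem gives
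\[
D_N^*=O\big(\rho\beta+RT^22^{-T}+\rho\beta\,RT^4e^{-T/2}\big).
\]
Also $T+2>\sqrt{pN/(30\beta)}$. If $pN\ge C_0\beta\ln^2(2/p)$ for a large absolute constant $C_0$, then $N\ge8bR$ and $T\ge4\ln R$, and the bound is $O(\rho\beta)$. Otherwise $qN<C_0\rho\beta\ln^2(2/p)$. In either case $D_N^*\le qN$ by~\eqref{eq:immediate}.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C$ such that, whenever $\beta\ge1$ and $\min\{\rho\beta,qN\}\ge C$,
\[
\frac1C\min\Big\{\frac{\mu\alpha}{\lambda^2k},\,qN\Big\}\le D_N^*\le C\ln^2(2/p)\,\min\Big\{\frac{\mu\alpha}{\lambda^2k},\,qN\Big\}.
\]
The factor $\ln^2(2/p)$ can be omitted if $pN\ge C\beta\ln^2(2/p)$.
\end{theorem}

For example, fix $\lambda$ and $\mu$, and require that messages reach on average a fraction $1-\epsilon$ of the peers, with $\epsilon$ small and $\epsilon N$ large. The highest message rate that meets this requirement is $\Theta(\epsilon Nk)$. Under immediate updating it is at most $\lambda k/\ln(q/\epsilon)$, whatever the size of the network.

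\section{Conclusion}\label{sec:conclusion}

For forward-only buffers, exponential churn and a source that is always online, we have determined how far the scheduling of transfers can improve coverage in the IME model. Immediate updating loses a fixed fraction of the peers. The best protocol loses a bounded number, given by $\lfloor f(\beta)\rfloor$ up to a constant factor in the message rate. The obstruction is that the peers which preserve old messages are themselves behind, and some of them go offline without warning.

We have not optimized the absolute constants. Open questions include: (\emph{i}) the exact value of $\beta_c$ at a fixed ratio $\mu/\lambda$, (\emph{ii}) whether a logarithmic factor is needed in Theorem~\ref{thm:finite}, (\emph{iii}) the least loss under a delivery deadline, since our protocols let some peers lag by a number of blocks of order $\sqrt N$, and (\emph{iv}) the corresponding bounds when online periods are not exponential and departures are partly predictable.

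\appendix
\section{Duration of a path}

We prove~\eqref{eq:path}. Condition on the stream, so that the starting time is fixed. Each step of the path waits for a finite Markov chain to enter a target set. Let $\mathcal L$ be its generator, and suppose that a function $V\ge1$ satisfies $\mathcal LV\le-\theta V$ outside the target. Then $e^{\theta t}V$, stopped on entering the target, is a supermartingale. The waiting time $\omega$ therefore satisfies
\begin{equation}\label{eq:lyap}
\E[e^{\theta\omega}\mid\text{history at the start of the step}]\le V(\text{initial state}).
\end{equation}

\emph{Row (I).} Teams are single peers. Let $V=2/\delta$ when the moving peer $\sigma_s$ is offline, $V=2$ when it is online and all $R$ wardens are offline, and $V=1$ on the target. In the first kind of state,
\[
\mathcal LV\le\lambda(2-2/\delta)=-\theta V .
\]
In the second kind,
\[
\mathcal LV=\mu(2/\delta-2)-\lambda R\le-2\lambda\le-\theta V .
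\]
By~\eqref{eq:lyap} and the strong Markov property, each step contributes a factor of at most $2/\delta=A$.

\emph{Row (II).} Let $a$ be the number of offline peers in $\sigma_s$ and in the single warden team of page $Y_0+s$, and let $V=1+a$. For $a\ge1$,
\[
\mathcal LV\le2B\mu-\lambda a\le\frac\lambda2-\lambda a\le-\frac\lambda4(1+a)=-\theta V .
\]
So every step contributes a factor of at most $1+2B$.

At the start of a step $s\ge1$, the team $\sigma_s$ is online, because it is one of the two teams that completed step $s-1$. The pages of the path have distinct warden teams, since $m\le n<L$. Unless it is $\sigma_0$, the warden team of step $s$ has thus played no part in the earlier steps. Given the histories of the teams that have, it is in its stationary state. The conditional mean of $V$ is then $1+Bq\le5/4=A$. This applies to every step except step $0$ and at most one other, which proves~\eqref{eq:path}.

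\end{document}
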